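# On the covariances of bounded random fields: sharp conditions of decay and regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded positive semidefinite kernel need not be the covariance of any bounded random field. We determine which conditions of decay and of continuity exclude this failure, without assuming stationarity. A correlation function such that $\sum_y\rho(x,y)^2\le\kappa$ for every $x$ is the covariance of a field bounded by $\sqrt{8\ln(8\kappa)}$, whatever the number of points, and the best bound is asymptotic to $\sqrt{2\ln\kappa}$. On $\mathbb Z^d$, and for Hölder continuous kernels on $\mathbb R^d$, all the kernels dominated by a given positive non-increasing function of the distance are compatible with bounded intervals if, and only if, this function is square integrable over the space. On a cube, a concave modulus of mean-square continuity guarantees compatibility if, and only if, certain pieces of Fernique's integral are square summable. The continuous-space criteria also hold for non-negative fields, once a constant is added to the kernel. For binary fields on $\mathbb Z^d$ with a nugget effect allowed, the exact condition on the dominating function is polynomial decay.

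## 1 Introduction

Grades, porosities and proportions vary within known limits, and so should the random fields that model them. Their covariances, however, are usually selected on the sole ground of positive semidefiniteness. This article examines when the two requirements are consistent.

Let $\mathbb X$ be a set of points, and call *kernel* a symmetric positive semidefinite mapping $\rho:\mathbb X\times\mathbb X\to\mathbb R$. A kernel is *compatible* with a codomain $\mathcal E\subset\mathbb R$ if $\rho(x,y)=\mathbb E(Z(x)Z(y))$ for some random field $Z$ valued in $\mathcal E$.

Extending the work of McMillan (1955) on two-point codomains, Emery and Lantuéjoul (2026) characterized compatibility with a compact codomain through their *gap inequalities*. They single out bounded and half-bounded intervals as a longstanding problem, and stress that a bounded kernel may be incompatible with every bounded interval. Their criterion involves all test matrices of all orders, so it does not directly tell which covariance models are affected.

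Three general results bear on this question.

- A continuous stationary correlation function on $\mathbb R^d$ is realized in $[-\sqrt2,\sqrt2]$ by a random cosine wave (see Emery et al., 2026, Example 9). The construction relies on stationarity.
- A correlation matrix of order $n$ is compatible with an interval of length $O(\sqrt{\ln n})$, and this order is optimal. This is the dual form of results on quadratic programming (Nemirovski et al., 1999; Megretski, 2001; Charikar and Wirth, 2004). Alon et al. (2006) refine it when only the covariances along the edges of a graph are prescribed. The general bound is void for infinitely many points.
- The boundedness of Gaussian realizations is well understood (Dudley, 1967; Fernique, 1975; Talagrand, 1987). However, they are unbounded even for a white noise on $\mathbb Z$.

We give sharp conditions in terms of the two features by which covariance models are commonly described, their behaviors at large and at short distances. The central result is that the number of points $n$ can be replaced with $\sup_x\sum_y\rho(x,y)^2$, while the covariance is still reproduced exactly. In particular, every Hölder continuous kernel on $\mathbb R^d$ that is $O((1+|x-y|)^{-\alpha})$ with $\alpha>d/2$ belongs to a bounded field, and this is false for $\alpha=d/2$. Our converse statements concern classes of kernels: when a condition fails, some member of the class is incompatible with every bounded interval.

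The main construction uses the walk of Lovett and Meka (2015), under a hypothesis modeled on the partial coloring condition of discrepancy theory (Spencer, 1985). Related walks have been used to round semidefinite programs (Abbasi-Zadeh et al., 2020). The new step is to run the walk through the eigenspaces of a test matrix, by decreasing eigenvalues, so that the number of active constraints stays small compared with the dimension reached.

Section 2 sets out the definitions. Section 3 treats discrete index sets and Section 4 continuous ones, and Section 5 concludes. Two-point codomains and the half-line are studied in Appendix A. All the proofs are in Appendix B.

## 2 Background material

Notation: $|\cdot|$ is the Euclidean norm on $\mathbb R^d$ and $\|\cdot\|$ a Hilbert norm. The positive constants $C$ and $c$ may change from line to line.

### 2.1 Definitions

Any kernel can be written $\rho(x,y)=\langle v_x,v_y\rangle$, with *feature vectors* $v_x$ in a real Hilbert space. The semivariogram of a zero-mean field with covariance $\rho$ is $\frac12\|v_x-v_y\|^2$. A *correlation function* is a kernel equal to $1$ on the diagonal.

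**Definition 1 (Amplitude).** The amplitude $b(\rho)\in[0,\infty]$ is the infimum of the numbers $t$ such that $\rho$ is compatible with $[-t,t]$.

Multiplying a field by an independent random sign makes its mean zero. Hence a correlation function of amplitude $b$ can be combined with any mean $m(x)$ and standard deviation $s(x)$ such that the codomain contains the intervals $[m(x)-bs(x),\,m(x)+bs(x)]$.

**Definition 2 (Envelope and modulus).** An *envelope* is a non-increasing function $\psi:[0,\infty)\to(0,1]$ with $\psi(0)=1$. A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$, not identically zero, with $\omega(0)=0$.

### 2.2 Properties

For a finite set of points, let $R=[\rho(x,y)]$ and $\langle\Lambda,R\rangle=\sum_{x,y}\lambda_{xy}\rho(x,y)$. The first item below is the gap criterion of Emery and Lantuéjoul (2026) for a compact interval.

**Lemma 1.**

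1. $b(\rho)\le t$ if, and only if, for every finite set of $n$ points and every real symmetric matrix $\Lambda$,
$$\langle\Lambda,R\rangle\le\max\{z\Lambda z^\top: z\in[-t,t]^n\}.\tag{1}$$
In this case $\rho$ is compatible with $[-t,t]$. In particular, $b(\rho)$ is the supremum of the amplitudes of the finite restrictions of $\rho$.
2. If $\mathbb X$ is finite and $Z$ has non-centered covariance $\rho$, then $b(\rho)^2\le\mathbb E\max_xZ(x)^2$.
3. $b(\sum_k\rho_k)^2\le\sum_kb(\rho_k)^2$ for any pointwise convergent sum of kernels.
4. Let $\mathbb X$ be finite, let the $v_x$ lie in $\mathbb R^D$, and let $Z$ have non-centered covariance $\rho$. On an enlarged probability space, $Z(x)=\langle W,v_x\rangle$ almost surely, where $\mathbb E(W_iW_j)$ is $1$ for $i=j$ and $0$ otherwise. Consequently, $b(\rho)\le t$ implies that some $w\in\mathbb R^D$ satisfies $\|w\|^2\ge D$ and $\max_x|\langle w,v_x\rangle|\le t$.

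## 3 Bounded random fields in a discrete setting

### 3.1 A general criterion

**Theorem 1.** Let $t>0$ and $0<\varepsilon<1$. Suppose that every orthogonal projection $P$ of finite rank satisfies
$$2\sum_{x\in\mathbb X}\exp\left(-\frac{t^2}{2\|Pv_x\|^2}\right)\le\varepsilon^2\operatorname{rank}P,\tag{2}$$
where the terms with $Pv_x=0$ are zero. Then $b(\rho)\le t/(1-\varepsilon)$.

**Remark 1.** The quantity $\|Pv_x\|^2$ is the variance of the simple kriging predictor at $x$ from $\operatorname{rank}P$ linear data. The left side of (2) thus bounds the mean number of points where a Gaussian kriged map leaves $[-t,t]$. A union bound would need this number to be less than one. Theorem 1 lets it be a fixed fraction of the number of data.

### 3.2 Square-summable correlations

**Theorem 2.** Let $\kappa\ge1$, and let $\rho$ be a kernel on any set such that
$$\rho(x,x)\le1\quad\text{and}\quad\sum_{y\in\mathbb X}\rho(x,y)^2\le\kappa,\qquad x\in\mathbb X.\tag{3}$$
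Then, for $0<\varepsilon\le\frac12$,
$$b(\rho)^2\le\frac{2\ln(2\kappa/\varepsilon^2)}{(1-\varepsilon)^2}.$$
In particular, $b(\rho)^2\le8\ln(8\kappa)$. As $\kappa\to\infty$, the supremum of $b(\rho)^2$ under (3) is asymptotic to $2\ln\kappa$.

For a correlation matrix of order $n$, the choice $\kappa=n$ gives back the classical bound.

**Corollary 1.** If all the eigenvalues of all the matrices $R$ are at most $\lambda$, then $b(\rho)^2\le17\lambda$.

**Example 1.** Consider a stationary field on $\mathbb Z^d$ with a bounded spectral density, observed on an arbitrary set. The covariance of the simple kriging errors is in general not stationary. Its matrices are dominated, in the semidefinite order, by those of the field. By Corollary 1, it is compatible with a bounded interval that does not depend on the data locations.

### 3.3 Characterization of the admissible envelopes

**Theorem 3.** Let $\psi$ be an envelope. Every correlation function on $\mathbb Z^d$ with $|\rho(x,y)|\le\psi(|x-y|)$ has a finite amplitude if, and only if,
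$$\int_0^\infty\psi(r)^2\,r^{d-1}\,\mathrm dr<\infty.\tag{4}$$

## 4 Bounded random fields in a continuous setting

### 4.1 From local to global boundedness

The points in Theorem 2 can be replaced with cells on which the Gaussian field is bounded.

**Theorem 4.** Let $\rho$ be a kernel with $\rho(x,x)\le1$, let $G$ be a zero-mean Gaussian field with covariance $\rho$, and let $(\mathbb X_i)$ be a partition of $\mathbb X$. Suppose that, for some $M\ge0$ and $\kappa\ge1$:

1. Local boundedness: $\mathbb E\max_{x\in S}G(x)\le M$ for every non-empty finite subset $S$ of a cell.
2. Square summability: $\sum_jr_{ij}^2\le\kappa$ for every $i$, where $r_{ij}$ is the supremum of $|\rho|$ on $\mathbb X_i\times\mathbb X_j$.

Then $b(\rho)\le C\big(M+\sqrt{\ln(2\kappa)}\big)$, with a universal constant $C$.

### 4.2 Euclidean spaces

Let $\mathcal K(\omega,\psi)$ be the class of kernels on $\mathbb R^d$ such that, for some constant $L$,
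$$\|v_x-v_y\|\le L\,\omega(|x-y|),\qquad|\rho(x,y)|\le L\,\psi(|x-y|).$$
Fernique's condition on the modulus is
$$\int_0^{1/2}\frac{\omega(r)}{r\sqrt{\ln(1/r)}}\,\mathrm dr<\infty.\tag{5}$$

**Theorem 5.** Let $\omega$ be a modulus and $\psi$ an envelope.

1. If (4) and (5) hold, every kernel of $\mathcal K(\omega,\psi)$ has a finite amplitude.
2. If (4) fails, the class contains an infinitely differentiable kernel of infinite amplitude.
3. If (5) fails and $\psi(r)\ge c(1+r)^{-d}$ for some $c>0$, the class contains a kernel of infinite amplitude.

Thus, under (5), condition (4) is necessary and sufficient for the whole class to be compatible with bounded intervals. When $\psi(r)\ge c(1+r)^{-d}$, the pair (4)–(5) is necessary and sufficient.

**Example 2.** Take $\omega(r)=r^\beta$ with $0<\beta\le1$, and $\psi(r)=(1+r)^{-\alpha}$. All the kernels of the class have a finite amplitude if, and only if, $\alpha>d/2$. This covers long-range dependent models with $d/2<\alpha\le d$.

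### 4.3 Compact domains

On a cube, the exact condition is weaker than (5). Put $r_0=\frac12$, $r_{k+1}=2^{-1/r_k}$, and
$$J_k=\int_{r_{k+1}}^{r_k}\frac{\omega(r)}{r\sqrt{\ln(1/r)}}\,\mathrm dr .$$

**Theorem 6.** Let $\omega$ be a modulus. Every kernel on $[0,1]^d$ with $\|v_x-v_y\|\le\omega(|x-y|)$ has a finite amplitude if, and only if,
$$\sum_{k\ge0}J_k^2<\infty.\tag{6}$$

**Remark 2.** The Gaussian condition (5) reads $\sum_kJ_k<\infty$. Allowing arbitrary distributions therefore turns a sum into a sum of squares, but only between scales that are exponentially far apart.

## 5 Concluding remarks

For non-stationary models with a mild regularity, a square-integrable bound on the correlations guarantees compatibility with a bounded interval, and no weaker monotone bound does. The length of the interval is controlled by the local regularity and by the number of effectively correlated points, whatever the size of the domain.

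Our fields are obtained as mixtures, through convexity and compactness. We make no claim about their ergodicity or the regularity of their realizations. We also leave open the exact condition on $\omega$ in $\mathbb R^d$ for the envelopes not covered by item 3 of Theorem 5.

## Appendix A. Other codomains

### A.1 Random fields valued in $\{-1,1\}$

Let $\delta(x,y)$ be $1$ if $x=y$ and $0$ otherwise. For a correlation function $\rho$, let $\theta(\rho)$ be the supremum of the $\theta\in[0,1]$ such that $\theta\rho+(1-\theta)\delta$ is compatible with $\{-1,1\}$. So $1-\theta(\rho)$ is the nugget effect that a binary field requires. Allowing a nugget effect changes the threshold of Theorem 3.

**Theorem 7.**

1. Let $p\ge1$ be an integer and $\rho$ a correlation function with $\sum_{y\ne x}|\rho(x,y)|^p\le2^p$ for every $x$. Then $\theta(\rho)\ge c/p$ with a universal constant $c$. The order $1/p$ is optimal.
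2. Let $\psi$ be an envelope. Every correlation function on $\mathbb Z^d$ with $|\rho(x,y)|\le\psi(|x-y|)$ has $\theta(\rho)>0$ if, and only if, $\psi(r)=O(r^{-\alpha})$ for some $\alpha>0$.

### A.2 Random fields valued in $\mathbb R_{\ge0}$

**Theorem 8.** Theorems 5 and 6 remain true when the property "$\rho$ has a finite amplitude" is replaced with "$m^2+\rho$ is compatible with $\mathbb R_{\ge0}$ for some constant $m$".

The counterexamples are bounded, so $m^2+\rho$ is both positive semidefinite and positive when $m$ is large.

## Appendix B. Proofs

**Proof of Lemma 1.** On a finite set, the matrices compatible with $[-t,t]$ form the convex hull of the compact set $\{z^\top z:z\in[-t,t]^n\}$. This hull is compact, and the separation theorem shows that it is described by (1).

For a general $\mathbb X$, consider the Radon probability measures on the compact space $[-t,t]^{\mathbb X}$ that reproduce $\rho$ on a given finite set. Under (1), these sets of measures are weakly compact and have the finite intersection property, so they have a common element. This proves item 1.

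The right side of (1) is $t^2$ times its value at $t=1$, which is non-negative. Items 2 and 3 follow by taking expectations and sums.

For item 4, the map $v_x\mapsto Z(x)$ extends to a linear isometry from the span of the $v_x$ into $L^2$. Extend it to $\mathbb R^D$ with independent standard Gaussian variables, and let $W_i$ be the image of the $i$-th basis vector. The last assertion follows from $\mathbb E\|W\|^2=D$. ∎

**Proof of Theorem 1.** We may assume $\mathbb X$ finite, and we check (1) with $t/(1-\varepsilon)$ in place of $t$. Given $\Lambda$, let $A=\sum_{x,y}\lambda_{xy}\,v_x\otimes v_y$. Then $\operatorname{tr}A=\langle\Lambda,R\rangle$, and $z_x=\langle w,v_x\rangle$ gives $z\Lambda z^\top=\langle Aw,w\rangle$. It suffices to find $w$ with
$$\max_x|\langle w,v_x\rangle|\le t,\qquad\langle Aw,w\rangle\ge(1-\varepsilon)^2\operatorname{tr}A.\tag{7}$$
If $A$ has no positive eigenvalue, take $w=0$. Otherwise, let $a_1\ge\dots\ge a_D>0$ be its positive eigenvalues and put $a_{D+1}=0$. Choose corresponding orthonormal eigenvectors, and let $P_m$ project onto the span of the first $m$.

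*Blocks.* Let $m_0=0$, and let $m_j$ be the smallest integer $m>m_{j-1}$ with $(1-\varepsilon)m\ge m_{j-1}$. Let $J$ be the last index with $m_J\le D$. For $1\le j\le J$, the range $E_j$ of $P_{m_j}-P_{m_{j-1}}$ satisfies $\dim E_j\ge\varepsilon m_j$.

*The walk.* Start from $w_0=0$. A point $x$ is *frozen* from the first time $s$ at which $|\langle w_s,v_x\rangle|=t$. During the time interval $[j-1,j]$, let $w_s$ move as a standard Brownian motion in the subspace
$$\{u\in E_j:\ \langle u,v_x\rangle=0\text{ for every frozen }x\}.$$
This subspace changes at finitely many stopping times, so the process is well defined. The final position $w=w_J$ satisfies the first condition of (7).

*Few points freeze.* The process $\langle w_s,v_x\rangle$ is a continuous martingale. Since the $E_j$ are orthogonal, its quadratic variation at time $j$ is at most $\|P_{m_j}v_x\|^2$. By the exponential martingale inequality, $x$ is frozen at time $j$ with probability at most $2\exp(-t^2/(2\|P_{m_j}v_x\|^2))$. By (2), the mean number of frozen points at time $j$ is at most
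$$\varepsilon^2m_j\le\varepsilon\dim E_j .$$

*The walk goes far.* Each frozen point removes at most one dimension. Throughout $[j-1,j]$, the mean dimension of the available subspace is therefore at least $(1-\varepsilon)\dim E_j$. The Itô isometry gives $\mathbb E\|w_j-w_{j-1}\|^2\ge(1-\varepsilon)\dim E_j$, whence $\mathbb E\|P_{m_j}w\|^2\ge(1-\varepsilon)m_j$.

For $1\le m\le D$, choose $j$ with $m_j\le m<m_{j+1}$. The minimality of $m_{j+1}$ gives $m_j\ge(1-\varepsilon)m$, so $\mathbb E\|P_mw\|^2\ge(1-\varepsilon)^2m$. Summation by parts yields
$$\mathbb E\langle Aw,w\rangle=\sum_{m=1}^D(a_m-a_{m+1})\,\mathbb E\|P_mw\|^2\ge(1-\varepsilon)^2\sum_{m=1}^Da_m\ge(1-\varepsilon)^2\operatorname{tr}A .$$
Some realization of $w$ therefore satisfies (7). ∎

**Lemma 2.** Suppose that $\|u_i\|\le1$ and $\sum_j\langle u_i,u_j\rangle^2\le\kappa$ for every $i$. For $\tau\ge2$ and every orthogonal projection $P$ of finite rank,
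$$\sum_i\exp(-\tau/\|Pu_i\|^2)\le\kappa\,e^{-\tau}\operatorname{rank}P .$$

*Proof.* We may assume the family finite. The number $s_i=\|Pu_i\|^2$ is the trace inner product of $P$ with $u_i\otimes u_i$. The Gram matrix $[\langle u_i,u_j\rangle^2]$ of these tensors has row sums at most $\kappa$, hence operator norm at most $\kappa$. Therefore
$$\sum_is_i^2\le\kappa\operatorname{tr}(P^2)=\kappa\operatorname{rank}P.$$
For $0<s\le1$, the inequality $1/s\ge1+\ln(1/s)$ gives $e^{-\tau/s}\le e^{-\tau}s^\tau\le e^{-\tau}s^2$. ∎

**Proof of Theorem 2.** *Upper bound.* Take $\tau=\ln(2\kappa/\varepsilon^2)\ge\ln8>2$. Lemma 2 gives (2) with $t^2=2\tau$. The choices $\varepsilon=\frac12$ and $\varepsilon=1/\ln\kappa$ give $8\ln(8\kappa)$ and $(2+o(1))\ln\kappa$, respectively.

*Lower bound.* We use the standard example of random points on a sphere. Fix $\eta\in(0,1)$ and put $n=\lfloor\kappa\rfloor$, $D=\lceil\ln^2n\rceil$ and $a^2=2(1-\eta)\ln n/D$. Draw $v_1,\dots,v_n$ independently and uniformly on the unit sphere of $\mathbb R^D$. Their Gram matrix satisfies (3).

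For a unit vector $e$, the cap $\{v:\langle v,e\rangle\ge a\}$ has probability $n^{-1+\eta+o(1)}$. The sphere has an $\eta a$-net with $\exp(n^{o(1)})$ points. For large $n$, with positive probability, every cap centered on the net contains some $v_i$. Then $\max_i\langle w,v_i\rangle\ge(1-\eta)a\|w\|$ for all $w$. Lemma 1(4) gives $b(\rho)^2\ge2(1-\eta)^3\ln n$. ∎

**Proof of Corollary 1.** Normalize to $\lambda=1$. The diagonal entries of $R$ and $R^2$ are at most $1$, so (3) holds with $\kappa=1$. Finally, $8\ln8<17$. ∎

The converse in Theorem 3 needs two lemmas. The first one uses the Jordan–Wigner construction of anticommuting matrices.

**Lemma 3.** Let $\phi:[0,\infty)\to(0,\infty)$ be non-increasing, with $\int_0^\infty\phi(r)^2r^{d-1}\mathrm dr=\infty$. There is an orthogonal matrix $F$, indexed by a cube $\{0,\dots,2^N-1\}^d$, such that $|F(x,y)|\le\phi(|x-y|)$ for all $x,y$.

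*Proof.* If $\phi$ does not tend to zero, replace it with a smaller function $c(1+r)^{-d/2}$. Put $p_l=\phi(\sqrt d\,2^l)$ for $l\ge1$, so that $\sum_l2^{dl}p_l^2=\infty$.

For each integer $s$ such that $2^{-s}\le p_l<2^{1-s}$ for some $l$, let $l_s$ be the largest such $l$. These values of $l$ contribute at most $8\cdot2^{dl_s}4^{-s}$ to the series. Hence some finite set $S$ of such integers satisfies
$$\Sigma^2:=\sum_{s\in S}2^{dl_s}4^{-s}\ge4.$$
Let $N=\max_{s\in S}l_s$. Label the points of the cube by the $dN$ binary digits of their coordinates, the least significant ones first. The matrices
$$H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad H'=\frac1{\sqrt2}\begin{pmatrix}-1&1\\1&1\end{pmatrix}$$
are symmetric, have square $I$, and anticommute. The same three properties hold for the matrices
$$A_j=H^{\otimes(j-1)}\otimes H'\otimes I^{\otimes(dN-j)},\qquad1\le j\le dN .$$
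Since the $l_s$ are distinct, $F=\Sigma^{-1}\sum_{s\in S}2^{dl_s/2-s}A_{dl_s}$ is symmetric with $F^2=I$.

The entry $A_{dl}(x,y)$ is $\pm2^{-dl/2}$ if $x$ and $y$ share a dyadic cube of side $2^l$, and is zero otherwise. An index $s$ that contributes to $F(x,y)$ thus satisfies $2^{-s}\le p_{l_s}\le\phi(|x-y|)$. Summing a geometric series gives $|F(x,y)|\le2\phi(|x-y|)/\Sigma\le\phi(|x-y|)$. ∎

**Lemma 4.** For every $t\ge1$ there are an integer $K$ and a number $\eta\in(0,1]$ with the following property. Let $F_1,\dots,F_K$ be orthogonal matrices of order $D$ whose entries are at most $\eta$ in absolute value. Then there are diagonal sign matrices $S_1,\dots,S_K$ such that no vector of
$$\mathcal W=\{w\in[-t,t]^D:\|w\|^2\ge D\}$$
satisfies $F_aS_aw\in[-t,t]^D$ for all $a$.

*Proof.* Choose all the signs independently and uniformly. Fix $w\in\mathcal W$, and let $f_a(w)$ be the Euclidean distance from $F_aS_aw$ to $[-t,t]^D$.

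The variances of the coordinates of $F_aS_aw$ are at most $t^2$, and their sum is at least $D$. So at least $D/(2t^2)$ of them are at least $\frac12$. Each coordinate is a sum of independent centered terms bounded by $\eta t$. For $\eta$ small in terms of $t$, the Berry–Esseen theorem shows that each coordinate of variance at least $\frac12$ exceeds $t+1$ with a probability bounded below in terms of $t$. Hence $\mathbb Ef_a(w)^2\ge9\beta^2D$, where $\beta>0$ depends only on $t$.

As a function of the signs, $f_a(w)$ is convex and $t$-Lipschitz. For such a function, with median $\mu$, the inequality of Talagrand (1996) states that
$$\mathbb P(|f_a(w)-\mu|\ge u)\le4\exp(-u^2/(16t^2)).$$
Integration gives $\mathbb E(f_a(w)-\mu)^2\le64t^2$, so $\mu\ge3\beta\sqrt D-8t$. Orthogonality forces $D\ge\eta^{-2}$. For small $\eta$, we thus have $\mu\ge2\beta\sqrt D$ and
$$\mathbb P\big(f_a(w)\le\beta\sqrt D\big)\le\exp(-\beta^2D/(32t^2)).$$

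The set $\mathcal W$ contains a $\beta\sqrt D$-net of at most $(1+2t/\beta)^D$ points. Take $K>32t^2\beta^{-2}\ln(1+2t/\beta)$. By independence in $a$ and a union bound, some choice of signs gives $\max_af_a>\beta\sqrt D$ on the whole net. Each $f_a$ is $1$-Lipschitz in $w$, so $\max_af_a>0$ on $\mathcal W$. ∎

**Proof of Theorem 3.** *Sufficiency.* Condition (4) is equivalent to $\sum_{z\in\mathbb Z^d}\psi(|z|)^2<\infty$, so Theorem 2 applies.

*Necessity.* Suppose that (4) fails. Fix $t\ge1$, and take $K$ and $\eta$ from Lemma 4. Let $F_0$ be the identity on a one-point cube. For $a=1,\dots,K$ in turn, let $N_a$ and $\Delta_a$ be the largest cardinality and the largest diameter of the cubes that index $F_0,\dots,F_{a-1}$. Obtain $F_a$ from Lemma 3 with
$$\phi_a(r)=\frac{\eta}{N_a}\,\psi\big((K+1)(r+\Delta_a+1)\big).$$
Repeat each matrix block-diagonally, so that all of them are indexed by the largest cube $Q$. Take the signs from Lemma 4, put $S_0=I$, and let $v_{a,x}$ be row $x$ of $F_aS_a$. By Lemmas 1(4) and 4, the Gram matrix of these unit vectors has an amplitude greater than $t$.

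Vectors with the same $a$ are orthonormal. For $a<a'$, the vector $v_{a,x}$ has at most $N_{a'}$ non-zero entries, all of them within distance $\Delta_{a'}$ of $x$. Therefore
$$|\langle v_{a,x},v_{a',y}\rangle|\le\psi\big((K+1)(|x-y|+1)\big).$$
Place $v_{a,x}$ at the lattice point $(K+1)x+(a,0,\dots,0)$. These points are distinct, and the last inequality shows that the envelope is respected.

Finally, translate the examples for $t=1,2,\dots$ to disjoint regions and put them in mutually orthogonal spaces. Assign further orthonormal vectors to the unused points. The resulting correlation function has an infinite amplitude. ∎

**Proof of Theorem 4.** We may assume $\mathbb X$ finite. We use the majorizing measure theorem in the following form (Talagrand, 1987, 2005). Each cell has non-empty sets $T_n$ of its feature vectors, of cardinality at most $2^{2^n}$, such that
$$\sum_{n\ge0}2^{n/2}\operatorname{dist}(v_x,T_n)\le CM\tag{8}$$
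for every $x$ in the cell. Let $\pi_n(x)$ be a nearest point of $T_n$ to $v_x$. By finiteness, $\pi_n(x)=v_x$ for large $n$.

Let $\nu\ge0$ be the smallest integer with $2^\nu\ge\ln\kappa$. Call $\pi_\nu(x)$ a *link* of level $\nu$, and $\pi_n(x)-\pi_{n-1}(x)$ a link of level $n>\nu$. Each $v_x$ is the sum of its links, and each cell has at most $2^{2^{n+1}}$ links of level $n$.

Normalize a link $\ell$ of level $n$ as $u=\ell/\max(\|\ell\|,2^{-n})$. Two normalized links of level $n$, from cells $i$ and $j$, have an inner product at most $4^{n+1}r_{ij}$ in absolute value. Lemma 2 therefore applies to level $n$ with the constant
$$\kappa_n=16^{n+1}\,2^{2^{n+1}}\kappa .$$
Put $\tau_n=\ln(2^{n+4}\kappa_n)$, so that $2\le\tau_n\le C2^n$ for $n\ge\nu$. Summing over all the levels gives
$$2\sum_{n\ge\nu}\sum_u\exp(-\tau_n/\|Pu\|^2)\le\tfrac14\operatorname{rank}P .$$
Thus the vectors $u/\sqrt{2\tau_n}$ satisfy (2) with $t=1$ and $\varepsilon=\frac12$. Theorem 1 and Lemma 1(4) provide a random vector $W$ in the span of the $v_x$, with identity second-moment matrix, such that
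$$|\langle W,\ell\rangle|\le C\,2^{n/2}\max(\|\ell\|,2^{-n})$$
for every link of level $n$.

The field $Z(x)=\langle W,v_x\rangle$ has non-centered covariance $\rho$. Its link of level $\nu$ contributes at most $C2^{\nu/2}$. By (8), its other links contribute at most $C(M+1)$. Since $2^\nu\le C\ln(2\kappa)$, the result follows. ∎

**Notation for Theorems 5 and 6.** Put
$$h_n=2^{-2^n},\qquad\omega_n=\omega(h_n),\qquad\sigma_n=\omega_n-\omega_{n+1}.$$
Let $n_0=0$, $n_{k+1}=2^{n_k}$ and $I_k=\{n_k,\dots,n_{k+1}-1\}$, so that $r_k=h_{n_k}$. For a sequence $\alpha$, define
$$\|\alpha\|_*^2=\sum_k\Big(\sum_{n\in I_k}|\alpha_n|\Big)^2 .$$
A shift by $l$ places moves an index by at most $l$ blocks, so it multiplies this norm by at most $l+1$.

The part of the integral (5) over $[h_{n+1},h_n]$ lies between $c\,2^{n/2}\omega_{n+1}$ and $C\,2^{n/2}\omega_n$. Moreover,
$$2^{n/2}\omega_n=\sum_{l\ge0}2^{-l/2}\,2^{(n+l)/2}\sigma_{n+l}.$$
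It follows that
$$(5)\iff\sum_n2^{n/2}\sigma_{n+5}<\infty,\tag{9}$$
$$(6)\iff\|(2^{n/2}\omega_n)\|_*<\infty\iff\|(2^{n/2}\sigma_{n+5})\|_*<\infty.\tag{10}$$

**Lemma 5.** For $n\ge0$, let $U_n$ be a subset of the unit ball of a Hilbert space that contains $0$ and has at most $16^{2^n}$ points, and let $0\le s_n\le\sigma_{n+5}$. There is a bounded curve $\Gamma=\sum_ns_n\varphi_n$ on $\mathbb R$, with $\varphi_n$ valued in the convex hull of $U_n$, such that:

1. $\|\Gamma(a)-\Gamma(a')\|\le C\omega(|a-a'|)$;
2. $\Gamma([0,1])$ contains every finite sum $\sum_ns_nu_n$ with $u_n\in U_n$.

*Proof.* Put $p_0=1$ and $p_{n+1}=p_n/(2\operatorname{card}U_n)$. Cut $[0,p_n]$ into intervals of length $p_{n+1}$. Let $\varphi_n$ be continuous and $p_n$-periodic, equal to the successive elements of $U_n$ on every second interval, and affine on the others. Each interval of constancy of $\varphi_n$ is a full period of $\varphi_{n+1}$, so nested intervals give item 2.

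The Lipschitz constant of $\varphi_n$ is at most $2/p_{n+1}$, and $1/p_{n+1}\le\prod_{l\le n}32^{2^l}\le h_{n+5}^{-1/2}$. For $h=|a-a'|>0$,
$$\|\Gamma(a)-\Gamma(a')\|\le2\sum_{m:\,h_m\le h}\sigma_m+2\sum_{m:\,h_m>h}h\,\omega_m\,h_m^{-1/2}.$$
The first sum telescopes to at most $\omega(h)$. In the second one, concavity gives $h\,\omega_m\le h_m\,\omega(h)$, and $\sum_mh_m^{1/2}$ converges. ∎

**Proof of Theorem 5.** *Item 1.* Normalize the kernel and partition $\mathbb R^d$ into unit cubes. Under (5), the Dudley–Fernique bound (Dudley, 1967; Fernique, 1975) controls the mean Gaussian supremum on a unit cube by a constant times the sum of $\omega(1)$ and the integral in (5), uniformly over the cubes. For the cubes indexed by $i,j\in\mathbb Z^d$, we have $r_{ij}\le C\psi(\max(|i-j|-\sqrt d,0))$. Theorem 4 applies by (4).

For the other two items, fix a smooth odd function $\chi$ on $\mathbb R^d$, with maximum $1$ and support in the open ball of radius $\frac12$. Bounded Lipschitz maps admit the modulus $C\omega$, because $\omega(r)\ge\omega(1)\min(r,1)$.

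*Item 2.* Apply Theorem 3 to the envelope $\psi(r+1)/\psi(1)$, and let $u_z$, $z\in\mathbb Z^d$, be the feature vectors of the counterexample. The vectors $v_x=\sum_z\chi(x-z)u_z$ define a smooth kernel of $\mathcal K(\omega,\psi)$. They include all the $\pm u_z$, so the amplitude is infinite.

*Item 3.* Let $(e_i)_{i\ge1}$ be orthonormal. Apply Lemma 5 with
$$U_n=\{0\}\cup\Big\{2^{-n/2}\sum_{2^n\le i<2^{n+1}}\pm e_i\Big\},\qquad s_n=\min(\sigma_{n+5},2^{-n/2}).$$
For $2^n\le i<2^{n+1}$, put $a_i=2^{-n/2}s_n$. Then $|\langle\Gamma,e_i\rangle|\le a_i\le2/i$, and $\sum_ia_i=\infty$ by (9).

List the lattice points of norm at least $3$ as $z_1,z_2,\dots$, with $|z_i|\le Ci^{1/d}$. Let $\chi_0$ be a Lipschitz function valued in $[0,1]$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. With $x_1$ the first coordinate of $x$, define
$$v_x=\chi_0(x)\Gamma(x_1)+\sum_i\chi(x-z_i)e_i .$$
Beyond distance $4$, the covariance vanishes unless one point is near the origin and the other is near some $z_i$. It is then at most $2/i\le C(1+|x-y|)^{-d}$ in absolute value. The kernel thus belongs to $\mathcal K(\omega,\psi)$.

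For every $N$, the feature vectors include the $\pm e_i$ and all the sums $\sum_{i<2^N}\pm a_ie_i$. If the amplitude were at most $t$, Lemma 1(4) would give $|W_i|\le t$ and $\sum_{i<2^N}a_i|W_i|\le t$. Since $1=\mathbb EW_i^2\le t\,\mathbb E|W_i|$, this implies $\sum_{i<2^N}a_i\le t^2$ for every $N$, a contradiction. ∎

**Proof of Theorem 6.** *Sufficiency.* Constants may depend on $d$. The grids $T_n=h_n\mathbb Z^d\cap[0,1]^d$ are nested and have at most $2^{d2^{n+1}}$ points. Let $\pi_nx$ be a nearest point of $T_n$ to $x$. Let $V_k$ be the span of $\{v_x:x\in T_{n_k}\}$, with $V_{-1}=\{0\}$, and let $P_k$ project onto $V_k\ominus V_{k-1}$. By continuity,
$$\rho=\sum_k\rho_k,\qquad\rho_k(x,y)=\langle P_kv_x,P_kv_y\rangle.$$

Let $g_k$ be a standard Gaussian vector in the range of $P_k$. The field $G_k(x)=\langle g_k,v_x\rangle$ has covariance $\rho_k$, so $b(\rho_k)<\infty$ by Lemma 1(2). For $k\ge1$, this field vanishes on $T_{n_{k-1}}$, whence
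$$G_k(x)=\sum_{n=n_{k-1}}^{n_{k+2}-1}\big[G_k(\pi_{n+1}x)-G_k(\pi_nx)\big]+\big[G_k(x)-G_k(\pi_{n_{k+2}}x)\big].$$
As $x$ varies, the term of index $n$ ranges over at most $\exp(C2^n)$ Gaussian variables with standard deviations at most $C\omega_n$. The maximum of their absolute values has $L^2$ norm at most $C2^{n/2}\omega_n$.

The last term is at most $C\|g_k\|\,\omega_{n_{k+2}}$ in absolute value. For large $k$,
$$\mathbb E\|g_k\|^2\le\dim V_k\le2^{2dn_{k+1}}\le2^{n_{k+2}} .$$
Lemma 1(2) therefore gives, for large $k$,
$$b(\rho_k)\le C\sum_{n=n_{k-1}}^{n_{k+2}}2^{n/2}\omega_n .$$
This sum involves only the blocks $I_{k-1},\dots,I_{k+2}$. By (10) and Lemma 1(3), $b(\rho)<\infty$.

*Necessity.* Take mutually orthogonal spaces $\mathcal H_k=\mathbb R^{D_k}$ with $D_k=2^{n_{k+1}}$. For $n\in I_k$, the integer $2^n$ divides $D_k$, and $D_k\le2^{2^n}$. Split the coordinates of $\mathcal H_k$ into groups of size $2^n$. On the unit sphere of each group, take a symmetric $\frac12$-net of at most $5^{2^n}$ points. Let $U_n$ be the union of these nets and $\{0\}$. It has at most $1+10^{2^n}\le16^{2^n}$ points.

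For $w\in\mathcal H_k$, some group carries at least a fraction $2^n/D_k$ of $\|w\|^2$. Hence
$$\max_{u\in U_n}\langle w,u\rangle\ge\tfrac12\,2^{n/2}D_k^{-1/2}\|w\| .$$

Apply Lemma 5 with $s_n=\sigma_{n+5}$ and set $v_x=\Gamma(x_1)$. Up to a constant factor, this kernel has the required modulus. Suppose that its amplitude is at most $t$, and put $S_k=\sum_{n\in I_k}2^{n/2}\sigma_{n+5}$. Apply Lemma 1(4) to the finite sums that lie in $\mathcal H_0\oplus\dots\oplus\mathcal H_K$, and let $W^{(k)}$ be the component of $W$ in $\mathcal H_k$. Each $u_n$ can be optimized separately, so almost surely
$$2t\ge\sum_{k\le K}S_k\,D_k^{-1/2}\|W^{(k)}\| .$$
Square this inequality, discard the non-negative cross terms, and use $\mathbb E\|W^{(k)}\|^2=D_k$. This gives $\sum_{k\le K}S_k^2\le4t^2$ for every $K$, which is (6) by (10). ∎

**Proof of Theorem 7.** *Lower bound on $\theta$.* In the spirit of Krivine (1979), we transform a Gaussian field and correct the nonlinear terms. Here the correction is supplied by Corollary 1.

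Let $G$ be a standard Gaussian variable and $q$ a polynomial of degree at most $p$. Hypercontractivity (Nelson, 1973) gives $\|q(G)\|_4\le3^{p/2}\|q(G)\|_2$, hence $\|q(G)\|_2\le3^p\|q(G)\|_1$ by Hölder's inequality. With $T$ a large enough multiple of $\sqrt p$,
$$|\mathbb E(Gq(G))|\le\big(T+3^p\|G\mathbf 1_{|G|>T}\|_2\big)\|q(G)\|_1\le L\,\|q(G)\|_1,\qquad L=C\sqrt p .$$
By the Hahn–Banach theorem, some function $f$ with $|f|\le L$ satisfies $\mathbb E(f(G)q(G))=\mathbb E(Gq(G))$ for all such $q$. Its expansion in normalized Hermite polynomials is $f(u)=u+\sum_{k>p}c_kH_k(u)$, with $\sum_kc_k^2\le L^2$.

Apply $f$ to a Gaussian field with correlation $\tilde\rho=(\rho+\delta)/2$. The result is bounded by $L$ and has covariance $\tilde\rho+\zeta$, where $\zeta=\sum_{k>p}c_k^2\tilde\rho^{\,k}$. The kernel $\zeta$ has absolute row sums at most $2L^2$. So the matrices of $2L^2\delta-\zeta$ have their eigenvalues in $[0,2L^2]$. Corollary 1 and Lemma 1(3) give
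$$b(\tilde\rho+2L^2\delta)^2\le35L^2 .$$
Some field $Y$ valued in $[-1,1]$ thus has non-centered covariance $\rho/(70L^2)$ off the diagonal. Conditionally independent signs with means $Y(x)$ keep these values (McMillan, 1955). Hence $\theta(\rho)\ge c/p$.

*Examples with small $\theta$.* We use random vectors on a sphere, as in Alon et al. (2006) and Khot and O'Donnell (2009). Fix an odd integer $k$, let $D$ be large, and put $n=D^{k+2}$. Draw $g_1,\dots,g_n$ independently and uniformly on the sphere of radius $\sqrt D$ in $\mathbb R^D$, and set $\rho(i,j)=\langle g_i,g_j\rangle/D$. With a probability tending to one as $D\to\infty$,
$$|\rho(i,j)|\le D^{-1/3}\ \ (i\ne j),\qquad m(e):=\frac1n\sum_i\langle e,g_i\rangle^{k+1}\ge\frac{k!!}2\ \ (\|e\|=1).$$
The first assertion follows from a union bound. For the second one, $\mathbb E\langle e,g_1\rangle^{k+1}\to k!!$, and the tensor $n^{-1}\sum_ig_i^{\otimes(k+1)}$ has a mean squared deviation at most $D^{k+1}/n=1/D$. Fix such vectors.

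Let $Z$ be valued in $\{-1,1\}$ with non-centered covariance $\theta\rho+(1-\theta)\delta$. By Lemma 1(4),
$$Z(i)=\sqrt{\theta/D}\,\langle W,g_i\rangle+\sqrt{1-\theta}\,\xi_i,$$
where $\mathbb E\|W\|^2=D$ and the $\xi_i$ are orthonormal in $L^2$. Write $W=\|W\|e$ with $\|e\|=1$. Multiply by $\langle e,g_i\rangle^k/n$ and sum over $i$. Hölder's inequality gives
$$\sqrt{\theta/D}\,\|W\|\,m(e)\le m(e)^{k/(k+1)}+\|\Xi\|,\qquad\Xi=\frac1n\sum_i\xi_i\,g_i^{\otimes k}.$$
Here $\mathbb E\|\Xi\|^2=D^k/n=D^{-2}$. Dividing by $m(e)$ and taking $L^2$ norms, we get
$$\sqrt\theta\le(k!!/2)^{-1/(k+1)}+2/D.$$
Thus $\theta(\rho)\le C/k$ for large $D$. These examples satisfy the hypothesis of item 1 as soon as $p\ge3k+6$, so the order $1/p$ is optimal.

*Item 2.* If $\psi$ decays polynomially, then $\sum_z\psi(|z|)^p\le2^p$ for large $p$, and item 1 applies. Otherwise, for each odd $k$ there are arbitrarily large $r$ with $\psi(r)\ge r^{-1/(4k+8)}$. For $D=\lfloor r^{1/(k+2)}\rfloor$ and such a large $r$, we have $n\le r$ and $D^{-1/3}\le\psi(r)$. The above example, placed on $n$ consecutive points of a lattice line, then respects the envelope. Combining these examples for all $k$, as in the proof of Theorem 3, gives $\theta(\rho)=0$. ∎

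**Proof of Theorem 8.** If $b(\rho)\le m$, take a zero-mean field $Z$ valued in $[-m,m]$ with covariance $\rho$. The field $m+Z$ is non-negative and has non-centered covariance $m^2+\rho$.

Conversely, let $\mathbb X'$ be the set of points $x$ such that $v_{x'}=-v_x$ for some $x'$. In each counterexample of Theorems 5 and 6, the feature vectors used in the proof form a symmetric family. So the amplitude is already infinite on $\mathbb X'$.

Suppose that $Y\ge0$ has non-centered covariance $m^2+\rho$. Computing second moments shows that $Y_0=\frac12(Y(x)+Y(x'))$ is almost surely the same for all $x\in\mathbb X'$, with $\mathbb EY_0^2=m^2$. The field $Z(x)=\frac12(Y(x)-Y(x'))$ has non-centered covariance $\rho$ on $\mathbb X'$ and satisfies $|Z(x)|\le Y_0$. By Lemma 1(2), the amplitude on $\mathbb X'$ is at most $|m|$, a contradiction. ∎
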